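# Robust Buying When Prices Are Sticky

Claude

*Autonomous unpublished manuscript*

**Abstract.** An automated buying agent may know how long posted prices tend to last without knowing what the next price will be. Fu and Hu (2026) solve the purchase-timing problem for an agent with a stochastic model of both, and for an agent with a model of neither. We ask what the agent can guarantee when it trusts only the timing. Prices are adversarial within known bounds, but each price lasts stochastically at least as long as a draw from a known distribution. For every such distribution and every shopping window, we determine the optimal competitive ratio and the minimax regret. Both come from one dynamic program, which for Poisson adjustments turns out to be the "invincible fighter" problem of ammunition rationing. An optimal agent draws one random number and follows a rising purchase threshold. With adjustment rate $\lambda$, window $T$, and an initial price above the valuation, the optimal ratio is $1/(1+\lambda T)$, whereas the best randomized static threshold obtains $e^{-\lambda T}$. In long windows, Poisson adjustments cause as much regret as $\lambda T-2\log(\lambda T)+O(1)$ scheduled adjustments. The regret saved by stickiness has order $1/T$ when price durations have finite variance, and a larger order when their tail index is below two. We find the leading constant in both cases.

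## 1. Introduction

A consumer who delegates a purchase gives the agent an item, a valuation, and a deadline. The agent must then decide when to buy. Fu and Hu (2026) organize this decision by what the agent knows. In their stationary and Bayesian regimes, prices change at Poisson times and are drawn from a known or learnable distribution. In their robust regime, the agent knows only a lowest and a highest price.

The robust regime drops two assumptions together, one about the level of prices and one about how often they change. These need not fail together. A short price history may show that a seller reprices about weekly and still say little about the next price. The distinction matters because the worst case of Fu and Hu is a flash sale in which the price falls continuously. A seller who reprices weekly cannot run that sale.

We therefore ask how much protection price stickiness provides by itself, and which policy secures it. Table 1 places this regime among the others.

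**Table 1. Information Regimes**

| Regime | Adjustment times | New prices | Optimal threshold |
|---|---|---|---|
| Stationary | Poisson | Known distribution | Time-dependent |
| Bayesian | Poisson | Uncertain distribution | Belief-dependent |
| **Sticky (this paper)** | Stochastic bound on durations | Arbitrary within bounds | Randomized and time-dependent |
| Robust | Arbitrary | Arbitrary within bounds | Randomized and static |

Our first result solves the sticky regime exactly. A worst-case seller deepens the discount in steps and may end the sale at any step. Small steps are the most damaging, but the seller does not know how many adjustments remain, so it must ration the room left for markdowns. The value of this rationing problem also gives the agent's policy: after scaling, it is the probability with which the agent should keep waiting. The value is independent of the valuation and the price bounds, so one computation serves every consumer and both performance criteria.

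Our second set of results measures what stickiness is worth. When the initial price yields no surplus, the competitive ratio in the robust regime is zero. With Poisson timing it becomes $1/(1+\lambda T)$, and static thresholds fall short of this by an exponential factor. For regret, we give a closed form for short windows and sharp asymptotics for long ones.

## 2. Literature Review

The closest stream is online search and one-way trading. El-Yaniv et al. (2001) find the optimal competitive ratio when the number of prices is fixed and when it is unrestricted. They also identify randomized search with fractional trading, a device we use. The sum that our seller maximizes appears, for a fixed number of prices, in their analysis of threat-based policies. Wang et al. (2016) solve the regret version, and Wang et al. (2025) treat horizons that are known, announced midway, unknown, or predicted. To our knowledge, no optimal guarantee was available for adversarial prices on a random adjustment clock. The fixed-horizon ratio and regret are special cases of our formula. Our policy differs from a threat-based one in that it keeps no account of past gains and balances risk only in conditional expectation.

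A second stream concerns prophet inequalities. Hill and Kertz (1983) determine how far the expected maximum of finitely many dependent, bounded variables can exceed their optimal stopping value. The martingale inequality behind their bound is due to Dubins and Pitman (1980). Our worst-case seller adapts the extremal martingales of these papers, which either climb or drop to zero. Allaart (2007) allows Poisson arrival times but takes the values to be i.i.d. Allaart (2004) studies a random horizon after which the reward is lost. Here the values may depend on each other and on the clock, and the last price stays available.

The third stream is sequential allocation. Shepp et al. (1991) study ammunition rationing. Bartroff, Goldstein, Rinott, and Samuel-Cahn (2010) formulate the finite-horizon invincible fighter, construct its value by iteration, and prove monotonicity of its optimal rule. Bartroff, Goldstein, and Samuel-Cahn (2010) study a "spend-it-all" region for the related bomber problem, and our short-window formula rests on an analogous region. We are not aware of an earlier link between these problems and online search, or of the long-window expansions proved here. One of our lower bounds uses martingale multipliers, a standard form of duality (see, e.g., Brown et al. 2010).

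Finally, our two leading examples of timing come from the pricing models of Calvo (1983) and Taylor (1980).

## 3. Purchase-Timing Environment

**Decision primitives.** The window is $[0,T]$. Prices lie in $[p_L,p_U]$ with $p_L<p_U$, the initial price is $p_0$, and the valuation is $v>p_L$. Stopping at price $p$ pays $(v-p)^+$, so a stop above $v$ means leaving without the item. We may thus require every policy to stop by $T$. Put
$$a=\min\{v,p_U\},\qquad w=a-p_L,\qquad d=(v-p_U)^+/w.$$
The *discount* at price $p$ is $x=(a-p)^+/w\in[0,1]$, and the surplus is $w(d+x)$. Let $x_0$ be the initial discount.

Adjustments occur at times $r_1<r_2<\cdots$, and $r_0=0$. The discount is $X_n$ on $[r_n,r_{n+1})$, with $X_0=x_0$. An adjustment may leave the price unchanged. Write
$$S_n=r_n-r_{n-1},\qquad s_n=T-r_n,\qquad N=\max\{n:r_n\le T\},\qquad M=\max_{0\le n\le N}X_n.$$

**Information regime.** The agent knows the price bounds and two distribution functions $F_1$ and $F$ on $(0,\infty)$.

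**Assumption 1 (Price Stickiness).** *The sequence $(r_n,X_n)$ is adapted to a filtration $(\mathcal F_n)$, and for all $u\ge 0$ and $n\ge1$,*
$$\mathbb P(S_1\le u)\le F_1(u),\qquad \mathbb P(S_{n+1}\le u\mid\mathcal F_n)\le F(u).$$

We call such a price process *admissible*. Prices and durations may depend on the whole past, and $N$ is finite almost surely. The separate bound $F_1$ allows the window to open partway through the life of a price.

Under *Calvo timing*, $F_1(u)=F(u)=1-e^{-\lambda u}$. This covers every seller whose hazard of repricing is at most $\lambda$. Under *Taylor timing*, $F_1=F$ is a point mass, so each price has a minimum duration. The *renewal clock* is the case of independent durations with laws $F_1,F,F,\ldots$. We write $m(s)=\sum_{j\ge1}F^{*j}(s)$ for the renewal function.

**Policies and benchmark.** A policy observes prices and adjustment times as they occur. It may use a random seed that is independent of the price process. Let $\nu\le N$ index the price at which it stops. The two criteria are
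$$\mathrm{CR}^*=\sup_{\mathcal A}\inf\frac{d+\mathbb E X_\nu}{d+\mathbb E M},\qquad \mathrm{Reg}^*=w\inf_{\mathcal A}\sup\mathbb E[M-X_\nu].$$
The inner optimization is over admissible processes, and $0/0=1$. We treat both criteria through the weighted regret $\mathbb E[M-cX_\nu]$ with $c\ge1$.

## 4. Robust Buying Under Price Stickiness

### 4.1. The Seller's Rationing Problem

Set $Z(s,x)=0$ for $s<0$. For time-to-go $s\ge0$ and $x\in[0,1]$, consider
$$Z(s,x)=\sup_{\ell\in[x,1],\ \ell>0}\Big\{1-\frac x\ell+Y(s,\ell)\Big\},\qquad Y(s,x)=\int Z(s-u,x)\,F(du).\tag{1}$$

This recursion has an allocation interpretation. A stock $L=\log(1/x)$ can be spent at time $t_0=0$ and at the renewal times $t_1<t_2<\cdots$ of $F$ that fall in $[0,s]$. Spending $z$ earns $1-e^{-z}$, and future renewal times are unknown. In price terms, spending $z$ multiplies the discount by $e^z$.

**Lemma 1.** *Iterating (1) from $Z\equiv0$ converges, uniformly for bounded $s$, to a solution with the following properties.*

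*(i) $Z$ is non-decreasing and right-continuous in $s$, is non-increasing and continuous in $x$, and satisfies $Z(s,1)=0$. For $x>0$, the supremum has a measurable maximizer $\ell^*(s,x)$.*

*(ii) For $s\ge 0$, $Z(s,e^{-L})$ is the largest expected reward in the allocation problem, and $\ell^*$ attains it.*

*(iii) For $s\ge0$ and $n=1+m(s)$, we have $Z(s,0)=n$ and $Z(s,x)\le n(1-x^{1/n})\le\log(1/x)$.*

Under Calvo timing with $\lambda=1$, the function $Y(s,e^{-L})$ is the value of the invincible fighter with ammunition $L$ and hit probability $1-e^{-z}$ (Bartroff, Goldstein, Rinott, and Samuel-Cahn 2010, Equation (6)).

For $c\ge1$, define
$$g_c(s)=\min\{x\in[x_0,1]:Z(s,x)\le c\},\qquad \phi_c(s)=g_c(s)-x_0\big(c-Z(s,x_0)\big)^+,$$
$$W(c)=\int\phi_c(T-u)\,F_1(du).\tag{2}$$
Both $g_c$ and $\phi_c$ are non-decreasing in $s$. By continuity, $Z(s,g_c(s))=c$ whenever $g_c(s)>x_0$.

### 4.2. Worst-Case Price Trajectories

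**Definition 1 (Staircase Flash Sale).** Adjustments follow the renewal clock. Set $\ell_0=g_c(s_1)$. If $\ell_0=0$, all discounts are zero and $\beta=0$. Otherwise, let $\ell_n=\ell^*(s_n,\ell_{n-1})$ for $1\le n\le N$. Put $\beta=x_0$ if $\ell_0=x_0$, and $\beta=\ell_1$ if $\ell_0>x_0$. With an independent $V$ uniform on $(0,1)$, the discounts are
$$X_n=\ell_n\mathbf 1\{V\le\beta/\ell_n\},\qquad 1\le n\le N.$$

At each adjustment, the seller either deepens the discount or ends the sale for good. The step sizes solve the rationing problem. Once the sale has begun, the risk of its ending exactly offsets the gain from waiting.

### 4.3. Randomized Threshold Policies

**Definition 2 (Randomized Dynamic Threshold).** Policy $\mathcal A_c$ draws $U$ uniformly from $(0,c)$ and assigns each discount $x$ the purchase date
$$\xi(x)=\inf\{t\ge0:Z(T-t,x)<U\}\in[0,T].$$
It stops at the first time $t$ at which the current discount $x$ satisfies $\xi(x)\le t$.

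Lower prices have earlier purchase dates. Given $U$, the policy therefore follows a price threshold that rises as the deadline approaches.

**Proposition 1 (Value of the Buying Game).** *Under Assumption 1, for every $c\ge1$,*
$$\inf_{\mathcal A}\sup\mathbb E[M-cX_\nu]=W(c).$$
*Policy $\mathcal A_c$ and the staircase flash sale form a saddle point.*

The proposition follows from two matching bounds.

**Lemma 2 (Adversarial Bound).** *Against the staircase flash sale, every policy has $\mathbb E[M-cX_\nu]\ge W(c)$. This holds even if the agent is told all adjustment times in advance.*

**Lemma 3 (Achievable Bound).** *Against every admissible process, $\mathcal A_c$ has $\mathbb E[M-cX_\nu]\le W(c)$.*

To see why the seller's value gives the agent's policy, take $c=1$ and regard the probability of not having bought as an inventory. Suppose the best discount so far rises from $x$ to $\ell$. The benchmark gains $\ell-x$, and the agent matches this gain by using $1-x/\ell$ of its inventory. Thus $Z(s,x)$ is the largest expected demand that the seller can still place on the inventory. The agent keeps that much in reserve and uses the rest. Stickiness makes this possible: the required reserve shrinks while no adjustment occurs, and the released inventory can still be used at the old price.

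Proposition 1 also gives a sharp maximal inequality. If the discount is a martingale in the agent's filtration, then $\mathbb EX_\nu=x_0$ for every policy. Taking $c=1+m(T)$ yields
$$\mathbb EM\le x_0+x_0\int Z(T-u,x_0)\,F_1(du),$$
with equality for the staircase flash sale. This extends the Dubins–Pitman bound $x_0+nx_0(1-x_0^{1/n})$ from $n$ steps to a random clock.

### 4.4. Competitive Ratio

A *randomized static threshold*, the optimal form in the robust regime of Fu and Hu, draws a price $b\in[p_L,p_U]$ at time $0$. It stops when the price is first at most $b$, or at $T$ if that never happens.

**Proposition 2 (Optimal Competitive Ratio).** *Let $c^*=\min\{c\ge1:W(c)\le(c-1)d\}$.*

*(i) $\mathrm{CR}^*=1/c^*$, and $\mathcal A_{c^*}$ attains this ratio.*

*(ii) Under Calvo timing with $v\le p_0$, we have $\mathrm{CR}^*=1/(1+\lambda T)$. The best randomized static threshold has ratio exactly $e^{-\lambda T}$.*

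With four adjustments expected in the window, the two ratios in (ii) are $0.2$ and about $0.018$. Most of the protection offered by stickiness is then lost unless the threshold moves with time.

Under Taylor timing with room for $n\ge1$ adjustments and $x_0=0$, Equation (2) gives $W(c)=((1-c/n)^+)^n$. For $d>0$, the equation $W(c)=(c-1)d$ is the fixed-horizon equation of El-Yaniv et al. (2001).

### 4.5. Minimax Regret

**Proposition 3 (Minimax Regret).** *Policy $\mathcal A_1$ attains the minimax regret*
$$\mathrm{Reg}^*=w\int g_1(T-u)\,Z\big(T-u,\,g_1(T-u)\big)\,F_1(du).\tag{3}$$

For comparison, put
$$x^*=\max\{x_0,1/e\},\qquad \Delta=wx^*,\qquad \Lambda=\log(1/x^*).$$
Fu and Hu show that the minimax regret against arbitrary paths is $\Delta\Lambda$. This is (3) with $Z(s,x)$ replaced by its upper bound $\log(1/x)$. The agent's gain from stickiness thus comes from what the seller loses by having to ration.

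### 4.6. Extension: Price-Dependent Stickiness

Sale prices tend to be shorter-lived than regular prices (Nakamura and Steinsson 2008). To allow for this, replace $F(u)$ in Assumption 1 by $F(u\mid X_n)$, where $x\mapsto F(\cdot\mid x)$ is continuous on $[0,1]$ in the supremum norm.

**Proposition 4 (Price-Dependent Durations).** *Replace $F(du)$ by $F(du\mid x)$ in (1). Then the value of the game is again $W(c)$, policy $\mathcal A_c$ attains it, and Propositions 2(i) and 3 continue to hold.*

The seller now weighs a deeper discount against its effect on the next adjustment time. The form of the agent's policy is unchanged.

## 5. The Value of Price Stickiness

We return to Assumption 1 and compare $\mathrm{Reg}^*$ with $\Delta\Lambda$.

### 5.1. Short Windows

**Proposition 5 (Short-Window Regret).** *Suppose $F_1(T)>0$, and let $\bar n=\mathbb E[N\mid N\ge1]$ under the renewal clock.*

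*(i) If $x_0\ge F(T)$, then $\mathrm{Reg}^*=wF_1(T)\,x_0(1-x_0)$.*

*(ii) For every window and every initial price,*
$$\mathrm{Reg}^*\le wF_1(T)\Big(\frac{\bar n}{\bar n+1}\Big)^{\bar n+1}.$$

In case (i), further adjustments are too unlikely for rationing to pay. The worst-case seller moves directly to $p_L$ or $p_U$.

Part (ii) also bounds the Bayesian information gap of Fu and Hu for every prior, because their oracle earns at most the offline surplus and their Bayesian agent could follow $\mathcal A_1$. Taking $w=v$ improves their bound $v(1-e^{-\lambda T})$ by a factor between $e$ and $4$.

### 5.2. Long Windows

**Proposition 6 (Long-Window Regret).** *Suppose $F_1=F$ and $p_0>p_L$, and let $T\to\infty$.*

*(i) Under Calvo timing,*
$$\Delta\Lambda-\mathrm{Reg}^*=\frac{\Delta\Lambda^2}{2\big(\lambda T-2\log(\lambda T)\big)}+O\big((\lambda T)^{-2}\big).$$

*(ii) If $F$ has mean $\bar S$ and finite variance, then*
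$$\Delta\Lambda-\mathrm{Reg}^*\sim\frac{\Delta\Lambda^2\bar S}{2T}.$$

*(iii) If $\bar F=1-F$ is regularly varying with index $-\alpha$, where $0<\alpha<2$, then*
$$\Delta\Lambda-\mathrm{Reg}^*\sim\frac{\Delta(2\Lambda)^{3/2}}{3}\sqrt{\bar F(T)}.$$

Under Taylor timing with $n$ adjustments, (3) gives a gain of $\Delta\Lambda^2/(2n)+O(n^{-2})$. Part (i) therefore says that random timing costs the seller $2\log(\lambda T)+O(1)$ adjustments. The proof shows where the two logarithms come from. One is the cost of resizing markdowns as adjustments arrive early or late. The other is a safety margin: the seller aims to finish about $\log(\lambda T)$ adjustments early, in case the price freezes until the deadline.

Part (iii) shows that the average repricing rate can be a poor guide. When $1<\alpha<2$, the number of adjustments grows linearly in $T$, yet the gain is of larger order than $1/T$. Each markdown might last for the rest of the window, so the seller uses only about $\bar F(T)^{-1/2}$ of its opportunities.

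## 6. Conclusion

A bound on how quickly prices change is enough to improve on fully robust buying, with no model of price levels. One rationing recursion gives the best guarantees, a policy that attains them, and a worst-case seller.

The guarantees average over adjustment times and need not hold on each realized path. They also require the duration bound to hold conditionally on the history. We leave open the case of a seller who foresees its future adjustment times, and the case of several sellers on separate clocks.

---

# E-Companion: Proofs

## EC.1. Proof of Lemma 1

Let $Z_0\equiv0$, and obtain $Y_j$ and $Z_{j+1}$ from $Z_j$ through (1). Induction gives
$$0\le Z_{j+1}(s,x)-Z_j(s,x)\le F^{*j}(s),$$
where $F^{*0}(s)=\mathbf 1\{s\ge0\}$. These bounds sum to $1+m(s)<\infty$. The iterates therefore converge uniformly for bounded $s$, and the limit solves (1).

*Part (i).* Suppose $Z_j$ is continuous in $x$, and non-decreasing and right-continuous in $s$. By bounded convergence, so is $Y_j$. By inspection, $Z_{j+1}$ is non-decreasing in $s$ and non-increasing in $x$, and it vanishes at $x=1$ if $Z_j$ does.

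The maximum theorem gives continuity of $Z_{j+1}$ at each $x>0$. Continuity at $0$ follows from monotonicity, because any fixed $\ell>0$ is feasible for all small $x$. As $s'\downarrow s$, Dini's theorem gives $Y_j(s',\cdot)\to Y_j(s,\cdot)$ uniformly on $[0,1]$. Hence $Z_{j+1}$ is right-continuous in $s$.

These properties pass to the uniform limit. The measurable maximum theorem supplies $\ell^*$.

*Part (ii).* Consider a rule that spends $z_i$ at $t_i$, with $z_i=0$ if $t_i>s$. Put $\ell_0=e^{-L}$ and $\ell_{i+1}=\ell_ie^{z_i}$. By (1),
$$\sum_{i<j}\Big(1-\frac{\ell_i}{\ell_{i+1}}\Big)+Z(s-t_j,\ell_j),\qquad j\ge0,\tag{EC.1}$$
is a supermartingale. It is a martingale if $\ell_{i+1}=\ell^*(s-t_i,\ell_i)$ whenever $t_i\le s$. The last term is bounded and eventually zero, so letting $j\to\infty$ proves the claim.

*Part (iii).* Since $Y$ is continuous and non-increasing in $x$, we have $Z(s,0)=1+Y(s,0)$. This is the renewal equation, whose solution is $1+m(s)$.

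If $K$ opportunities occur, concavity bounds the reward by $K(1-e^{-L/K})$. This expression is concave in $K$ and at most $L$. Since $\mathbb EK=1+m(s)$, Jensen's inequality completes the proof. ∎

## EC.2. Proofs for the Buying Game

**Proof of Lemma 2.** The staircase flash sale is admissible with $\mathcal F_n=\sigma(V,r_1,\ldots,r_n)$. Condition on all adjustment times and on the agent's seed. If $\ell_0=0$, then $M=X_\nu=\phi_c(s_1)=0$. Assume from now on that $\ell_0>0$.

If $N\ge1$, then $X_1$ has conditional mean $\beta\ge x_0$. For $1\le n<N$, given $X_n=\ell_n$, the next discount is $\ell_{n+1}$ with probability $\ell_n/\ell_{n+1}$ and zero otherwise. After a zero, all later discounts are zero. Thus $(X_n)_{n\le N}$ is a submartingale with terminal mean $\beta$. This also holds when $N=0$, since then $\beta=x_0$. Optional stopping bounds the conditional mean of $X_\nu$ by $\beta$.

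For either choice of $\beta$,
$$M=\ell_0+\sum_{n=1}^N(\ell_n-\ell_{n-1})\,\mathbf 1\{V\le\beta/\ell_n\}.$$
Both $\ell_0$ and $\beta$ are functions of $s_1$. Averaging over $V$ and applying Lemma 1(ii) gives $\mathbb E[M\mid s_1]=\ell_0+\beta Z(s_1,\ell_0)$. Hence
$$\mathbb E[M-cX_\nu\mid s_1]\ge\ell_0-\beta\big(c-Z(s_1,\ell_0)\big).$$

If $\ell_0=x_0$, the right side is $\phi_c(s_1)$ by definition. If $\ell_0>x_0$, then $Z(s_1,\ell_0)=c<Z(s_1,x_0)$, and the right side is $\ell_0=\phi_c(s_1)$. Averaging over $s_1$ gives $W(c)$. ∎

**Proof of Lemma 3.** The stopping condition holds somewhere in $[r_n,r_{n+1})$ if and only if $\xi(X_n)<r_{n+1}$. By monotonicity and right-continuity of $Z$ in $s$, this is equivalent to $Z(s_{n+1},X_n)<U$. Define
$$y_0=c,\qquad y_{n+1}=\min\{y_n,\,Z(s_{n+1},X_n)\}.$$
Given the price process, $\nu\ge n$ has probability $y_n/c$. Therefore
$$c\,\mathbb EX_\nu=\mathbb E\sum_{n=0}^NX_n(y_n-y_{n+1}).\tag{EC.2}$$
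All terms are nonnegative, and the first equals $x_0(c-Z(s_1,x_0))^+$.

Let $h_1=g_c(s_1)$ and $h_{n+1}=\max\{h_n,X_n\}$, so that $h_{N+1}\ge M$. We claim that
$$y_n\ge Z(s_n,h_n),\qquad n\ge1.\tag{EC.3}$$
For $n=1$, this follows from $Z(s_1,h_1)\le c$ and $h_1\ge x_0$. For the induction step, $Z(s_{n+1},h_{n+1})$ is at most both $Z(s_n,h_n)\le y_n$ and $Z(s_{n+1},X_n)$.

Fix $n\ge1$ and work on the event $\{n\le N\}\in\mathcal F_n$. Assumption 1 and monotonicity in $s$ give
$$\mathbb E[y_{n+1}\mid\mathcal F_n]\le\mathbb E[Z(s_n-S_{n+1},X_n)\mid\mathcal F_n]\le Y(s_n,X_n).$$
If $X_n>h_n$, then (EC.3) and the choice $\ell=X_n$ in (1) yield
$$\mathbb E[y_n-y_{n+1}\mid\mathcal F_n]\ge Z(s_n,h_n)-Y(s_n,X_n)\ge1-\frac{h_n}{X_n}.$$
If $X_n\le h_n$, then $h_{n+1}=h_n$. In both cases,
$$\mathbb E[X_n(y_n-y_{n+1})\mid\mathcal F_n]\ge h_{n+1}-h_n.$$

Summing in (EC.2), we obtain
$$c\,\mathbb EX_\nu\ge\mathbb E\big[x_0(c-Z(s_1,x_0))^++h_{N+1}-h_1\big]\ge\mathbb EM-\mathbb E\phi_c(s_1).$$
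Finally, $\phi_c$ is non-decreasing, so Assumption 1 gives $\mathbb E\phi_c(s_1)\le W(c)$. ∎

Lemmas 2 and 3 prove Proposition 1. Proposition 3 is the case $c=1$, because $\phi_1(s)=g_1(s)Z(s,g_1(s))$ both when $g_1(s)=x_0$ and when $g_1(s)>x_0$.

## EC.3. Proof of Proposition 2

*Part (i).* A policy has ratio at least $1/c$ if and only if $\mathbb E[M-cX_\nu]\le(c-1)d$ for every admissible process. By Proposition 1, such a policy exists if and only if $W(c)\le(c-1)d$, and then $\mathcal A_c$ is one. Proposition 1 also shows that $W$ is 1-Lipschitz. Since $W(c)\le0$ for $c\ge2+m(T)$, the minimum $c^*$ exists.

*Part (ii).* Here $d=x_0=0$, so $W(c)=\int g_c(T-u)F_1(du)$. This vanishes if and only if $Z(T-u,0)=1+\lambda(T-u)\le c$ for almost every $u\in(0,T)$. Hence $c^*=1+\lambda T$.

The static threshold $b=p_L$ obtains a discount of at least $X_N$. Assumption 1 gives
$$\mathbb EX_N=\sum_{n\ge1}\mathbb E\big[X_n\mathbf 1\{n\le N\}\,\mathbb P(S_{n+1}>s_n\mid\mathcal F_n)\big]\ge e^{-\lambda T}\,\mathbb EM.$$

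For the converse, take a Poisson clock and fix $\delta\in(0,T)$ and $\varepsilon\in(0,1)$. Let $X_1=\varepsilon^2$, $X_2=\varepsilon\mathbf 1\{r_2\le\delta\}$, and $X_n=0$ for $n\ge3$. Then $\mathbb EM\ge\varepsilon\,\mathbb P(r_2\le\delta)$. A static threshold obtains the discount $\varepsilon$ only if $r_2\le\delta$ and either $b\in[a-w\varepsilon,a)$ or $r_3>T$. Its ratio is therefore at most
$$\frac{\varepsilon}{\mathbb P(r_2\le\delta)}+\mathbb P(a-w\varepsilon\le b<a)+e^{-\lambda(T-\delta)}.$$
Let $\varepsilon\downarrow0$ and then $\delta\downarrow0$. ∎

## EC.4. Proof of Proposition 4

The family $\{F(\cdot\mid x)\}$ is compact in the supremum norm. Hence $\hat F=\sup_xF(\cdot\mid x)$ is a distribution function on $(0,\infty)$. The iteration in EC.1 converges with $\hat F^{*j}$ in place of $F^{*j}$, and $Z$ is bounded for $s\le T$.

The integrand $u\mapsto Z_j(s-u,x)$ is monotone and takes values in $[0,j]$. Replacing $F(\cdot\mid x)$ by $F(\cdot\mid x')$ changes its integral by at most $j\|F(\cdot\mid x)-F(\cdot\mid x')\|_\infty$. So $Y_j$ is still continuous in $x$, and the proof of Lemma 1(i) applies. The proof of Lemma 3 uses only that part and (1), so it also applies.

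For the lower bound, generate adjustment times and levels $\ell_n$ as in Definition 1, independently of $V$, but give the duration after $\ell_n$ the law $F(\cdot\mid\ell_n)$ for $n\ge 1$. Use these times until the sale ends. Afterward, keep the discount at zero and use fresh independent durations with law $F(\cdot\mid0)$. This process is admissible.

Reveal to the agent the entire first sequence of times and all the fresh durations. Along the first sequence, the discounts are again $\ell_n\mathbf 1\{V\le\beta/\ell_n\}$, and (EC.1) is again a martingale. The proof of Lemma 2 therefore gives the bound $W(c)$. Propositions 2(i) and 3 follow as before, with boundedness of $Z$ ensuring that $c^*$ is finite. ∎

## EC.5. Proof of Proposition 5

*Part (i).* We show that $Z_j(s,x)=1-x$ for $j\ge1$, $0\le s\le T$, and $x\ge F(T)$. This is clear for $j=1$. If it holds for $j$, then for every feasible $\ell$,
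$$1-\frac x\ell+Y_j(s,\ell)=1-x-(1-\ell)\Big(\frac x\ell-F(s)\Big)\le1-x,$$
with equality at $\ell=1$. Thus $Z(s,x_0)=1-x_0$ and $g_1(s)=x_0$ on $[0,T]$. Now apply (3).

*Part (ii).* For $s\ge0$ and $n=1+m(s)$, Lemma 1(iii) gives
$$\phi_1(s)\le\max_{x\in[0,1]} xn(1-x^{1/n})=f(n),\qquad f(n)=\Big(\frac n{n+1}\Big)^{n+1}.$$
The function $f$ is concave on $[1,\infty)$. Indeed, with $u=1/n\le1$,
$$\frac{f''}{f}=\big(u-\log(1+u)\big)^2-\frac{u^3}{1+u}\le\frac{u^4}4-\frac{u^3}2<0.$$
Under the renewal clock, $\mathbb E[N\mid s_1]=1+m(s_1)$ when $s_1\ge0$. Also $\phi_1(s)=0$ for $s<0$. Jensen's inequality, conditional on $s_1\ge0$, proves the bound. ∎

## EC.6. Proof of Proposition 6

Let $\psi(z)=z-1+e^{-z}$ and $C(s,L)=L-Z(s,e^{-L})$. By Lemma 1(ii), $C(s,L)$ is the smallest expected value of the cost
$$\sum_{t_i\le s}\psi(z_i)+(\text{stock left at time }s).$$
We use $\psi(z)\le z^2/2$ for $z\ge 0$. For $\mu\in[0,1]$, we also use
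$$\psi^*(\mu):=\sup_{z\ge0}\{\mu z-\psi(z)\}=\sum_{j\ge2}\frac{\mu^j}{j(j-1)}\le\frac{\mu^2+\mu^3}2\le\mu^2.\tag{EC.4}$$
We first estimate $C(s,L)$ as $s\to\infty$, uniformly for $L\in[\Lambda,2]$. We then convert the estimates into regret.

### EC.6.1. Calvo Timing

Rescale time so that $\lambda=1$, and put $\sigma=s-\log s$. On $[0,\sigma]$, define $k(t)\ge1/2$ and $\theta(t)$ by
$$k+\log k=\sigma-t+\tfrac12+\log\tfrac12,\qquad \theta=\frac1{1+k}.$$
Then $k'=-k\theta=-(1-\theta)$, $k(\sigma)=1/2$, and $k_0:=k(0)=s-2\log s+O(1)$. We prove that
$$C(s,L)=\frac{L^2}{2k_0}+O(s^{-2}).\tag{EC.5}$$

*Upper bound.* At each arrival $t\in(0,\sigma]$, spend the fraction $\theta(t)$ of the remaining stock $B_t$. Spend all that is left at the first arrival after $\sigma$.

The second moment $Q(t)=\mathbb EB_t^2$ satisfies $Q'=(\theta^2-2\theta)Q$, so $(Q/k)'=-\theta^2Q$. The expected cost up to $\sigma$ is therefore at most
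$$\frac12\int_0^\sigma\theta^2Q\,dt=\frac{L^2}{2k_0}-Q(\sigma).$$
The interval $(\sigma,s]$ contains no arrival with probability $1/s$. The remaining expected cost is thus at most
$$\mathbb E\Big[\frac{B_\sigma^2}2+\frac{B_\sigma}s\Big]\le Q(\sigma)+\frac1{2s^2}.$$
Adding the two bounds gives the upper half of (EC.5).

*Lower bound.* Let $(\mu_t)_{t\le s}$ be any right-continuous, $[0,1]$-valued martingale in the Poisson filtration. Bound $\psi(z_i)$ below by $\mu_{t_i}z_i-\psi^*(\mu_{t_i})$, and the leftover stock $B_s$ below by $\mu_sB_s$. Optional sampling lets us replace $\mu_{t_i}z_i$ by $\mu_sz_i$ in expectation. Spending and leftover sum to $L$, so
$$C(s,L)\ge\mu_0L-\mathbb E\sum_{t_i\le s}\psi^*(\mu_{t_i}).\tag{EC.6}$$

To construct $\mu$, first define $\eta$ on $[0,\sigma]$. It starts at $\eta_0=L/k_0$, which is below $1$ for large $s$. It satisfies $\eta'=\theta\eta$ between arrivals and is multiplied by $1-\theta$ at each arrival. Then $\eta$ is a bounded martingale, and
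$$(\mathbb E\eta^2)'=\theta^2\,\mathbb E\eta^2,\qquad(\mathbb E\eta^3)'=(3\theta^2-\theta^3)\,\mathbb E\eta^3.$$
Since
$$\int_0^\sigma\theta^2dt=\int_{1/2}^{k_0}\frac{dk}{k(1+k)}\le\log3,$$
we have $\mathbb E\eta_t^3\le27\eta_0^3$. Also $(k\,\mathbb E\eta^2)'=-(1-\theta)^2\,\mathbb E\eta^2$. Consequently,
$$\mathbb E\sum_{0<t_i\le\sigma}\frac{\eta_{t_i}^2+\eta_{t_i}^3}2\le\frac12\int_0^\sigma\big[(1-\theta)^2\,\mathbb E\eta^2+\mathbb E\eta^3\big]dt\le\frac{k_0\eta_0^2}2+14s\eta_0^3.\tag{EC.7}$$

Let $\zeta$ be the earlier of $\sigma$ and the first time $\eta$ reaches $1$. All jumps are downward, so $y:=\eta_\zeta\in(0,1]$. Define $\mu$ in three phases:

1. Up to $\zeta$, set $\mu=\eta$.
2. Hold $\mu$ at $y$ until $\zeta'=\max\{\zeta,\,s-\log(1/y)\}$.
3. After $\zeta'$, let $\mu_t=ye^{t-\zeta'}$ until the next arrival, and let $\mu_t=0$ from that arrival on.

This is a $[0,1]$-valued martingale on $[0,s]$.

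Given the history at $\zeta$, the later arrivals contribute $\psi^*(y)(\zeta'-\zeta)$ to the expected sum in (EC.6). This is at most $sy^3$. The claim is immediate if $y=1$. Otherwise $\zeta=\sigma$, so $\zeta'-\zeta=(\log(sy))^+\le sy$, and (EC.4) applies. Because $\eta^3$ is a submartingale, $\mathbb Ey^3\le27\eta_0^3$.

The opportunity at time $0$ contributes at most $\eta_0^2$. Combining these bounds with (EC.6) and (EC.7) gives
$$C(s,L)\ge\eta_0L-\frac{k_0\eta_0^2}2-\eta_0^2-41s\eta_0^3=\frac{L^2}{2k_0}-O(s^{-2}).$$

### EC.6.2. Finite Variance

Lemma 1(iii) and the elementary renewal theorem, $m(s)\sim s/\bar S$, give $C(s,L)\ge(1-o(1))L^2\bar S/(2s)$.

Conversely, fix $\varepsilon\in(0,1)$ and let $j=\lfloor(1-\varepsilon)s/\bar S\rfloor$. Spending $L/j$ at each of $t_1,\ldots,t_j$ costs at most $L^2/(2j)+L\,\mathbb P(t_j>s)$ in expectation.

The variables $(t_j-j\bar S)^2/j$ are uniformly integrable, because they converge in distribution by the central limit theorem and their means equal the mean of the limit. Hence
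$$\mathbb P(t_j>s)\le\frac{\mathbb E\big[(t_j-j\bar S)^2;\ t_j-j\bar S>\varepsilon s\big]}{\varepsilon^2s^2}=o(1/s).$$
Letting $\varepsilon\downarrow0$, we obtain
$$C(s,L)\sim\frac{L^2\bar S}{2s}.\tag{EC.8}$$

### EC.6.3. Heavy Tails

Put $q=\bar F(s)$ and let $S\sim F$. We prove that
$$C(s,L)\sim\tfrac13(2L)^{3/2}\sqrt q.\tag{EC.9}$$

*A tail estimate.* We need the classical one-big-jump bound, uniformly for $1\le i\le3/\sqrt q$:
$$\mathbb P(t_i>s)\le(1+o(1))\,iq.\tag{EC.10}$$
Karamata's theorem (Bingham et al. 1987) gives $\mathbb E(S\wedge s)^2=O(s^2q)$ and $\mathbb E(S\wedge s)=s^{(1-\alpha)^++o(1)}$. Since $\alpha/2+(1-\alpha)^+<1$, we have $i\,\mathbb E(S\wedge s)=o(s)$. Truncation at $s$ and Chebyshev's inequality then give $\mathbb P(t_i>\delta s)=O(iq)$ for each fixed $\delta\in(0,1/2)$.

Suppose $t_i>s$ and none of the first $i$ durations exceeds $(1-2\delta)s$. The first partial sum above $\delta s$ is then at most $(1-\delta)s$, so the remaining durations sum to more than $\delta s$. By independence,
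$$\mathbb P(t_i>s)\le i\bar F((1-2\delta)s)+\mathbb P(t_i>\delta s)^2.$$
The last term is $o(iq)$ because $iq\to0$. Regular variation and $\delta\downarrow0$ give (EC.10).

*Upper bound.* Let $j=\lceil\sqrt{2L/q}\,\rceil$. At $t_i$, for $1\le i\le j$, spend $q(j-i+1)$ or the remaining stock, whichever is smaller. The planned amounts sum to at least $L$. By (EC.10), the expected cost is at most
$$\sum_{i=1}^j\Big[\frac{q^2(j-i+1)^2}2+q(j-i+1)\,\mathbb P(t_i>s)\Big]\le(1+o(1))\frac{q^2j^3}3.$$
This is the upper half of (EC.9).

*Lower bound.* Fix $\kappa\in(0,1)$. On $[0,2]$, define
$$D(L)=\frac\kappa3(2L)^{3/2}\sqrt q,\qquad\tilde D(L)=D(L)-\psi^*(D'(L)).$$
Here $D'(L)=\kappa\sqrt{2qL}$, so (EC.4) gives $\psi^*(D'(L))\le\kappa^2qL(1+2\sqrt q)$ for small $q$. Also $D(L)=O(L\sqrt q)$. For small $q$ and all $L\in[0,2]$, it follows that $D(L)\le L$ and
$$qL+(1-q)\tilde D(L)\ge D(L).\tag{EC.11}$$

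We show by induction that $L-Z_j(s',e^{-L})\ge\tilde D(L)$ for all $s'\le s$ and $L\in[0,2]$. This is clear when $j=0$ or $s'<0$. Suppose it holds for $j$. With probability $q$, the next duration exceeds $s$ and the whole stock is left over. Hence (EC.11) gives $L-Y_j(s',e^{-L})\ge D(L)$. By convexity of $D$,
$$L-Z_{j+1}(s',e^{-L})\ge\min_{0\le z\le L}\{\psi(z)+D(L-z)\}\ge\tilde D(L).$$
Thus $C(s,L)\ge D(L)-O(q)$. Letting $\kappa\uparrow1$ proves (EC.9).

### EC.6.4. From Rationing Cost to Regret

Let $\Gamma(s)=x^*\Lambda-\phi_1(s)$. This function is non-increasing and at most $1$, and
$$\Delta\Lambda-\mathrm{Reg}^*=w\int\Gamma(T-u)\,F(du).\tag{EC.12}$$

If $x_0\ge1/e$, then $Z(s,x_0)\le1$ by Lemma 1(iii). So $g_1(s)=x_0$ and $\Gamma(s)=x^*C(s,\Lambda)$.

If $x_0<1/e$, then $\Lambda=1$. Write $g_1(s)=e^{-L_s}$, where $L_s\ge1$ by Lemma 1(iii). The estimates above give $Z(s,e^{-L})\to L$ on $[1,2]$. Hence $L_s\to1$ and $g_1(s)>x_0$ for large $s$. It follows that $L_s=1+C(s,L_s)$ and
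$$\Gamma(s)=e^{-1}\big(1-e^{-C(s,L_s)}\big).$$

In both cases, (EC.8) or (EC.9) gives $\Gamma(s)\sim x^*C(s,\Lambda)$ under the hypotheses of (ii) or (iii), respectively. For $\varepsilon\in(0,1)$, the integral in (EC.12) lies between $\Gamma(T)$ and $\Gamma((1-\varepsilon)T)+\bar F(\varepsilon T)$. Under either hypothesis, $\Gamma$ is regularly varying and $\bar F(\varepsilon T)=o(\Gamma(T))$. Letting $\varepsilon\downarrow0$ proves (ii) and (iii).

Under Calvo timing with $\lambda=1$, (EC.5) gives, for either range of $x_0$,
$$\Gamma(s)=\frac{x^*\Lambda^2}{2(s-2\log s)}+O(s^{-2}).$$
For $u\le T/2$, replacing $s=T$ by $s=T-u$ changes the leading term by $O(u/T^2)$. The event $u>T/2$ has probability $e^{-T/2}$. Integrating in (EC.12) proves (i). ∎
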